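# The Price of Parallel Context Rewriting: A Tight Worst-Case Law for Depth, Cache Size and Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-rewriting models replace old tokens with a smaller memory. They train in parallel because each layer reads only memories written by lower layers. Can they match full attention (FA) with a sublinear cache, at least when little of the past matters? We determine the worst-case answer up to constant factors.

Consider $N$-bit sequences that a recurrent model predicts optimally with $m$ bits of state. Consider predictors evaluated in $L$ parallel rounds, where each block of input passes at most $S$ bits forward and $C\log^2N\le m\le S$. If $LS\ge N$, optimal prediction is possible. If $LS\le cN$, the best worst-case excess log loss is $\Theta(m/S)$. This is the rate of a sliding window, and it does not improve with depth. The lower bound is unconditional and allows arbitrary computation within blocks. Its source is an associative-recall task on which two-layer FA of width $O(\log N)$ wins by the same margin.

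Consequently, power-law locality does not guarantee a sublinear cache at fixed depth. We give one source, with locality exponent $\alpha$ up to logarithmic factors, whose loss–memory exponent is $\alpha$ for these parallel models and at least $\alpha/(1-\alpha)$ for recurrent ones. A second bound, $S=\Omega(N/(L^2\log N))$, holds for a simpler source even when blocks communicate in both directions.

## 1 Introduction

Full attention stores every token because any token might be needed later. The Predictive Abstraction Transformer (PAT) instead rewrites each completed chunk into a few memories trained to predict the future (Anonymous, 2026). All chunks are processed together, one layer at a time. PAT shrinks the cache by a constant factor. Its authors leave open whether this approach can slow cache growth enough to make attention subquadratic without losing prediction quality.

One obstacle is well known. If the future may ask about any earlier token, no small cache suffices (Jelassi et al., 2024; Wen et al., 2024). Predictive abstraction is intended for the opposite situation, where most of the context becomes irrelevant. The real question is therefore whether a parallel model can find a small sufficient cache when one exists.

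Consider a speaker who lists facts and occasionally asks about an earlier one. Each question concerns the fact stated immediately after the previous question. Questions are unmarked, so a listener recognizes one only by remembering its subject. FA answers with one lookup. A sequential listener also succeeds while holding a single fact. A parallel writer, however, cannot tell which fact to keep until it recognizes the question in its own stretch of text. That requires the preceding writer to have kept the right fact. Answering takes constant depth, while choosing what to remember takes a long sequence of steps.

Our first contribution is a tight law for this cost. For sources with an $m$-bit predictive state and caches of $S\ge m\ge C\log^2N$ bits, two elementary strategies are optimal in the worst case, up to constants. One relays the state through the entire context, which takes about $N/S$ layers. The other keeps the last $S$ bits and loses $m/S$ per bit. Below the relay's depth, neither extra layers nor better compression improves that rate (Theorem 1).

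Our second contribution answers PAT's question negatively in the worst case. Some sources satisfy power-law locality and have a sublinear predictive state, yet parallel models need a cache of $\Omega(N/L)$ bits to approach FA's loss. Parallel and recurrent memory can also have different scaling exponents on a single source (Corollary 2).

Our third contribution treats the speaker above directly. Even if blocks may query one another, obtaining more than one eighth of FA's gain requires $\Omega(N/(L^2\log N))$ bits per block. A recurrent model needs $O(\log N)$ bits (Theorem 3).

## 2 Related work

**Memory bounds for recall.** Copying, retrieval and indexing separate attention from models with a small state (Arora et al., 2024; Jelassi et al., 2024; Wen et al., 2024; Kozachinskiy et al., 2026; Zhou, 2026). Those bounds use tasks with a large predictive state, so they also exclude sequential models. Our sources are easy for a small sequential model.

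**Costs of parallelism.** Circuit bounds limit transformers and state-space models under complexity assumptions (Merrill and Sabharwal, 2023; Merrill et al., 2024). Feldman et al. (2010) compare streaming with mergeable summaries. The closest separation we know is that of Zubić et al. (2026), who separate multi-layer state-space models from streaming algorithms on function composition. Pointer chasing (Nisan and Wigderson, 1993) yields one hard prediction per chain of more than $L$ links. A loss bound independent of $L$ requires almost every link to yield a hard prediction, even after lucky guesses. Our source has this property, and FA needs only one lookup per prediction.

**Predictive information and windows.** Sharan et al. (2018) show that a short window predicts well when past and future share little information. Our $m/S$ upper bound is their argument. Hahn et al. (2021) and Chen et al. (2025) bound memory from below by predictive information. Kim (2026) obtains the window exponent, under a power-law hypothesis, for policies that keep only a suffix, and notes that running summaries may escape it. We show that sequential summaries can escape it on sources where shallow parallel summaries cannot.

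**Proof techniques.** Theorem 1 adapts ideas from bounded-storage cryptography: entropy sampling (Nisan and Zuckerman, 1996; Vadhan, 2004), leftover hashing (Impagliazzo et al., 1989), and round-by-round extraction (Dziembowski and Pietrzak, 2007). Here the secret is the location of the questions, and it selects the facts asked next. Theorem 3 uses Hellinger distance as in Bar-Yossef et al. (2004). Like Yehudayoff (2020), it avoids paying a square root at every link. We prove the forms we need.

## 3 Theoretical analysis of parallel predictive abstraction

A *source* is a distribution on $X\in\{0,1\}^N$. Logarithms are base two. A causal predictor $A$ has loss
$$\ell(A)=\frac1N\sum_{t=1}^N\mathbb E\big[-\log A(X_t\mid X_{<t})\big].$$
Its *excess loss* is $\ell(A)-H(X)/N$. Its *gain* over uniform guessing is $N(1-\ell(A))$.

A *recurrent predictor with $m$ bits* updates a state $s_t=U_t(s_{t-1},X_t)\in\{0,1\}^m$ and predicts from $(t,s_t)$. A source has an *$m$-bit predictive state* if such a predictor has zero excess loss.

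### 3.1 Layerwise rewriting is an exchange of block summaries

**Definition.** A predictor is *$(L,S)$-parallel* if the following holds for every power of two $n$. Cut the input into blocks $B_1,B_2,\dots$ of length $n$, with the last possibly shorter.

- In round $l=1,\dots,L$, block $j$ emits a summary of prescribed length. The summary depends on $B_j$ and on summaries of earlier blocks from earlier rounds.
- Each block emits at most $S$ bits over all rounds.
- A prediction inside block $j$ depends on the preceding bits of that block and on all summaries of earlier blocks.

All functions are arbitrary and may depend on position. Randomized predictors obey the same lower bounds, by fixing their randomness.

For PAT, a block's summary at layer $l$ consists of its contribution to that layer's cache: its memories and its last few token states. Two further rounds handle tokens and predictions that cross a boundary. Thus an $L$-layer PAT with $S$ bits of decoding memory is $(L+2,O(S))$-parallel, whatever its chunk length or memory allocation.

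The definition also covers sliding windows and hierarchical merging along a fixed binary tree. It covers linear attention and state-space layers evaluated by a tree scan, with $S$ the total size of one scan element per layer. A nonlinear recurrence generally needs a separate round for each block.

### 3.2 Below the relay depth, a window is optimal in the worst case

**Theorem 1 (Depth–cache–loss law).** There are absolute constants $c,C>0$ such that the following holds for integers $N\ge2$ and $C\log^2N\le m\le S\le N$.

1. Every source with an $m$-bit predictive state has a $(1,S)$-parallel predictor with excess loss at most $m/S$. If $LS\ge N$, it has an $(L,S)$-parallel predictor with zero excess loss.
2. If $S\le cN$, there is an explicit source with an $m$-bit predictive state, depending only on $N,m,S$, on which every $(L,S)$-parallel predictor $A$ with $LS\le cN$ satisfies
$$\ell(A)\ \ge\ \ell(\mathrm{FA})+c\,\frac mS .$$
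Here FA is a two-layer causal softmax transformer of width $O(\log N)$ that reads words of $O(\log N)$ bits.

In this parameter range, the worst-case excess loss of the best parallel predictor is therefore
$$\begin{cases}\Theta(m/S),& LS\le cN,\\[2pt] 0,& LS\ge N.\end{cases}$$

The source hides many questions in each block. A hash of their locations selects the facts asked in the next block. A writer that recognizes only a few questions learns essentially nothing about this selection. Its summary therefore helps the next writer recognize only a few questions. Knowledge of the selection advances from the start of the sequence by one block per round, and with high probability appears nowhere else (Appendix A).

### 3.3 Power-law locality does not guarantee a sublinear parallel cache

Call a source *$\alpha$-local* if, for every $s\ge1$, some predictor using only the position and the last $s$ bits has excess loss at most $s^{-\alpha}$. This expresses PAT's power-law locality in terms of loss.

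**Corollary 2 (Locality and memory exponents).** Fix $0<\alpha<1$ and put $S_0=(C\log^2N+1)^{1/(1-\alpha)}$.

1. For $S_0\le S\le cN/L$, there is an $\alpha$-local source with a predictive state of at most $S^{1-\alpha}$ bits on which every $(L,S)$-parallel predictor loses at least $(c/2)S^{-\alpha}$ more than two-layer FA.
2. For $N$ a power of two, one source has both of the following properties for all $L$ and all $S_0\le S\le cN/(4L\log N)$.
   - The best $(L,S)$-parallel predictor has excess loss $\tilde\Theta(S^{-\alpha})$, attained by a window.
   - A recurrent predictor with $S$ bits has excess loss $O(S^{-\alpha/(1-\alpha)})$.

The tilde hides powers of $\log N$. By part 1, staying within $O(N^{-\alpha})$ of FA on all $\alpha$-local sources requires $S=\Omega(N/L)$. This remains true when the predictive state is promised to have at most $N^{1-\alpha}$ bits (Appendix B).

### 3.4 The obstruction survives simple sources and two-way queries

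A causal predictor is *two-way $(L,S)$-parallel* if, for every power-of-two block length, it can be evaluated as follows. In each of $L$ rounds, every block writes a string of prescribed length on a shared board. The string depends on the block's own bits and the board before that round. Each block writes at most $S$ bits in total. At the end, block $j$ can compute $A(B_j\mid B_{<j})$ from its bits and the board.

This includes models that retain an uncompressed cache but let only a few tokens query it.

**Theorem 3 (A simple recall rule needs nearly linear communication).** There is a constant $c'>0$ such that the following holds for all sufficiently large $N$ and all $1\le S\le c'N/(L^2\log N)$. For the speaker of Section 1, with suitably spaced questions, every two-way $(L,S)$-parallel predictor gains at most one eighth as much as either two-layer FA or a recurrent predictor with $O(\log N)$ bits.

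Appendix C specifies the source and gives the proof.

## 4 Conclusion

A small predictive state and a shallow attention solution do not together imply a shallow model with a small cache. For $S\ge m\ge C\log^2N$, layerwise-parallel rewriting has the worst-case rate of a sliding window until depth times cache size reaches the order of the context length. Sequential rewriting needs only the predictive state. A general guarantee of sublinear cache growth must therefore use growing sequential depth, richer communication during the parallel pass, or structure beyond locality and small state.

**Limitations and future work.** The sources are synthetic, and we do not claim that natural language attains the bounds. The constants are not optimized, and $S$ is a peak budget per block. The results do not exclude training with FA and compressing sequentially afterward. They also do not exclude fast indexed reads from a large cache by every token. Whether the sharp law extends to two-way communication remains open.

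## Guide to the appendix

| Question | Section |
|---|---|
| What does parallel compression cost? Proof of Theorem 1 | A |
| Does locality help? Proof of Corollary 2 | B |
| Do two-way queries help? Proof of Theorem 3 | C |

## A The depth–cache–loss law

### A.1 A window and a relay give the upper bounds

*Proof of Theorem 1(1): restart at segment boundaries, or pass the state.*

**1. The window.** Cut the sequence into segments of length $S$. Predict each bit by its true conditional distribution given the earlier bits of its segment. The total excess loss on a segment equals its mutual information with the past. This is zero for the first segment. It is at most $m$ for the others, because the future is independent of the past given the state. The average excess loss is at most $m/S$.

This predictor is $(1,S)$-parallel: each block emits its last $\min(n,S)$ bits.

**2. The relay.** Suppose $LS\ge N$. If $n\le S$, every block emits itself. Otherwise there are at most $L$ blocks, and block $j$ emits its final predictive state in round $j$. In both cases each block can evaluate the optimal predictor. □

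### A.2 Hidden questions select the next facts

Set $c=2^{-25}$ and assume $LS\le cN$. We use the following parameters.

| Symbol | Value | Meaning |
|---|---|---|
| $a$ | $\lceil\log(2^{16}S/m)\rceil$ | Bits in a column index |
| $q$ | $2^a$ | Number of columns |
| $r$ | $\lfloor m/(15a)\rfloor$ | Half the number of rows |
| $u$ | $ra$ | Bits in a selector |
| $w$ | $3a$ | Bits in a word |
| $D$ | $4wrq=12uq$ | Bits in an array |
| $n$ | Least power of two $\ge25uq$ | Block length |
| $k$ | $\lfloor N/n\rfloor$ | Number of full blocks |

For sufficiently large $C$,
$$a\ge16,\quad r\ge200\log N,\quad \frac m{30}\le u\le\frac m{15},\quad S\le\frac{uq}{16},\quad S\le n<2^{19}S,\quad k\ge64L. \tag{A.1}$$

A *pair* is a cue word followed by an answer word. An *array* has $2r$ rows and $q$ columns of pairs, written row by row. Identify $[q]^r$ with the field $\mathbb F$ of size $2^u$. For an array $F$ and a *selector* $\theta\in[q]^r$, let $F[\theta]$ list one pair per row, using column $\theta_i$ in rows $i$ and $r+i$.

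Block $j$ is $B_j=(Q_j,R_j,F_j)$. It is generated from a list $z_{j-1}$ of $2r$ pairs, starting with the all-zero list $z_0$.

1. **Questions.** Choose $P_j\in[q]^{2r}$ uniformly. In row $i$ of the array $Q_j$, put $z_{j-1,i}$ in column $P_{j,i}$. Fill the other columns with independent uniform pairs different from $z_{j-1,i}$.
2. **Selector.** Choose $R_j$ uniformly from $\{0,1\}^{n-2D}$, and read its first $u$ bits as $\lambda_j\in\mathbb F$. Write $P_j=(P_j^{1},P_j^{2})\in\mathbb F^2$ and set
$$\theta_j=P_j^{1}+\lambda_jP_j^{2}.$$
3. **Facts.** Choose the array $F_j$ uniformly and set $z_j=F_j[\theta_j]$.

The last $N-kn$ bits are independent and uniform.

**Lemma A.1 (The predictive state is small).** The source has an $m$-bit predictive state. No predictor gains more than $11u$ bits on any block.

*Proof: track the selected facts.*

While reading $Q_j$, store $z_{j-1}$, the question locations found so far, the current partial pair, and whether the current row's question has appeared. This takes at most $12u+2u+2w+1\le15u$ bits. These data determine the law of the next bit, and they eventually determine $P_j$. Next store $P_j$ and $\lambda_j$ to compute $\theta_j$. Finally store $\theta_j$ while collecting $z_j$. Every stage uses at most $15u\le m$ bits.

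Define
$$\kappa=(1-2^{-2w})^{-2r(q-1)},\qquad\text{so that}\qquad \log\kappa\le4rq^{-5}\le r/2. \tag{A.2}$$
Given the past, $Q_j$ has entropy $2u+(D-12u)-\log\kappa\ge D-11u$. The rest of the block is uniform. □

**Lemma A.2 (Full attention answers the questions).** A two-layer causal softmax transformer of width $O(\log N)$ gains at least $5ku$ bits.

*Proof: use an induction head (Olsson et al., 2022).*

**1. Construct the lookup.** Tokenize arrays into their words and all other bits into words of at most $w$ bits. Encode words and positional labels by signs. The first layer copies the preceding word.

In the second layer, a cue in row $i$ of $Q_{j+1}$ has query $(\text{cue},j,i)$. An answer in row $i'$ of $F_{j'}$ has key $(\text{preceding cue},j',i')$ and its own word as value. Other queries and keys carry reserved labels that match nothing. A full match scores at least two more than any mismatch. A start token has value zero and scores one less than a full match.

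In the hard-attention limit, the output $v\in[-1,1]^w$ averages the matching answers and is zero if there are none. Predict bit $i$ of the next word to be one with probability $1/(1+15^{-v_i})$. This lies in $[1/16,15/16]$. Scaling the scores by $O(\log N)$ makes the total softmax loss differ from this limit by less than one bit.

**2. Count the gain.** Fix a row of $Q_j$ with $j\ge2$. Without accidental cue matches, its question gains $w\log(15/8)$ bits and every other prediction is uniform. The expected number of accidental matches is at most $q^22^{-w}=1/q$. Each costs at most $4w$ bits. The row therefore gains at least $0.9w$.

The total gain is at least $5.4u(k-1)-1\ge5ku$. □

### A.3 A writer that does not know the selector hides the next selector

Consider one step in isolation. Let $F$ be a uniform array and $\theta$ an independent uniform selector. Let $\sigma=\varphi(F)$, where $\varphi$ takes at most $2^S$ values. Generate $Q',P',R',\theta'$ from $F[\theta]$ by steps 1 and 2 above.

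**Lemma A.3 (The summary misses most selected information).** There is an event $G$ with $\Pr(G)\ge1-3\cdot2^{-r/48}$ such that, for all $Q$ and $p$,
$$\Pr(G,\ Q'=Q,\ P'=p\mid\theta,\sigma)\le2^{u/2}\cdot2^{-2u}\cdot2^{-D}. \tag{A.3}$$

*Proof: distribute the summary's information over cells, then sample.*

**1. Measure the information in each cell.** Let cell $(i,v)$ contain the pairs of $F$ in column $v$ of rows $i$ and $r+i$. There are $rq$ cells of $b=12a$ bits. Order them lexicographically. For a cell $x$, define
$$e_x=b+\log\Pr(F_x\mid F_{<x},\sigma)\le b,$$
evaluated at the realized values. Write $e_x=e_x^+-e_x^-$ for its positive and negative parts.

The chain rule gives $\sum_xe_x=\log(1/\Pr(\sigma))$. Hence $\mathbb E\,2^{\sum_x e_x}\le2^S$. Also,
$$\mathbb E\big[2^{e_x^-}\mid F_{<x},\sigma\big]\le1+\mathbb E\big[2^{-e_x}\mid F_{<x},\sigma\big]\le2,$$
so $\mathbb E\,2^{\sum_x e_x^-}\le2^{rq}$. Two applications of Markov's inequality show that, except with probability $2\cdot2^{-r}$,
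$$\sum_xe_x^+\le S+rq+2r. \tag{A.4}$$

**2. Sample the cells.** Fix $F$ satisfying (A.4) and put $T=\sum_{i=1}^re^+_{(i,\theta_i)}$. Its terms are independent and lie in $[0,b]$. By (A.1), its mean $\mu$ is at most $u/16+4r/3$. Since $2^y\le1+y$ on $[0,1]$,
$$\mathbb E\,2^{T/b}\le\exp(\mu/b)\le2^{3\mu/(2b)}.$$
Let $G$ be the event $T\le(u-r)/2$. Because $r\le u/16$,
$$\frac{u-r}2-\frac{3\mu}2\ge\frac{13u}{32}-\frac{5r}2\ge\frac u4.$$
Thus $G$ fails with conditional probability at most $2^{-u/(4b)}=2^{-r/48}$. This proves the bound on $\Pr(G)$.

**3. Bound every selected value.** Fix $\theta$, $\sigma$, and a candidate $y=(y_1,\dots,y_r)$ for the selected cells $x_1<\dots<x_r$. Define
$$W=\prod_{i=1}^r\frac{\mathbf 1\{F_{x_i}=y_i\}}{\Pr(F_{x_i}=y_i\mid F_{<x_i},\sigma)},$$
with $0/0=0$. Successive conditioning gives $\mathbb E[W\mid\theta,\sigma]\le1$. If $G$ holds and $F[\theta]=y$, then $W\ge2^{rb-(u-r)/2}$. Therefore
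$$\Pr(G,\ F[\theta]=y\mid\theta,\sigma)\le2^{(u-r)/2-rb}.$$

**4. Add the question array.** The values $Q'=Q$ and $P'=p$ determine $F[\theta]$. Given that value, their probability is at most $2^{-2u}\kappa\,2^{-(D-rb)}$. Multiplying and using (A.2) proves (A.3). □

For random variables $\Theta\in\mathbb F$ and $V$, let $\operatorname{dist}(\Theta\mid V)$ be the average total variation distance between the law of $\Theta$ given $V$ and the uniform law. Conditioning on more information cannot decrease this quantity. For a *fixed* selector $\theta$, define
$$d(\varphi,\theta)=\operatorname{dist}(\theta'\mid\sigma,Q',R')\in[0,1],\qquad h(\varphi,\theta)=D-H(Q'\mid\sigma)\in[0,D].$$

**Lemma A.4 (The next selector is hidden and the gain is small).** Put $\varepsilon=4\cdot2^{-r/48}\le1/N$. For every $\varphi$ with at most $2^S$ values and uniform $\theta$,
$$\mathbb E_\theta\, d(\varphi,\theta)\le\varepsilon,\qquad \mathbb E_\theta\, h(\varphi,\theta)\le u/2+\varepsilon D+1.$$

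*Proof: hash the locations and count the remaining entropy.*

**1. Hash.** Fix $\theta,\sigma$. Let $\mu_Q(p)$ be the left side of (A.3), with total mass $|\mu_Q|$. Let $\nu_{Q,\lambda}$ be its image under $p\mapsto p^1+\lambda p^2$. Two distinct values of $p$ collide for at most one $\lambda\in\mathbb F$. Hence
$$\mathbb E_\lambda\sum_{y\in\mathbb F}\big(\nu_{Q,\lambda}(y)-2^{-u}|\mu_Q|\big)^2\le\sum_p\mu_Q(p)^2\le2^{-3u/2-D}|\mu_Q|.$$
Apply Cauchy–Schwarz over the $2^{D+u}$ choices of $(Q,y)$ and use $\sum_Q|\mu_Q|\le1$. This gives
$$\mathbb E_\lambda\sum_{Q,y}\big|\nu_{Q,\lambda}(y)-2^{-u}|\mu_Q|\big|\le2^{-u/4}.$$
The remaining bits of $R'$ are independent of these variables. After averaging over $\theta,\sigma$, outcomes outside $G$ add at most $1-\Pr(G)$ to the distance. The total is at most $\varepsilon$.

**2. Count entropy.** Summing (A.3) over $p$ gives $\Pr(G,Q'=Q\mid\theta,\sigma)\le2^{u/2-D}$. Fix $\theta,\sigma$ and write $g=\Pr(G\mid\theta,\sigma)$. Conditioning further on whether $G$ holds shows that $Q'$ has entropy at least
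$$g(D-u/2+\log g)\ge g(D-u/2)-1.$$
Average and use $\mathbb Eg\ge1-\varepsilon$. □

### A.4 Knowledge of the selector advances one block per round

**Lemma A.5 (Late blocks gain little).** An $(L,S)$-parallel predictor gains at most $u/2+2$ bits on each block $j+1$ with $L+1\le j<k$.

*Proof: follow the summaries that are too early to depend on the selector.*

**1. Identify each writer's view.** Let $M_j$ contain block $j$'s summaries from rounds at most $\min(j-1,L)$. In particular, $M_1$ is empty. For $j\ge2$, put
$$V_j=(B_{\le j-2},\ M_{j-1},\ Q_j,\ R_j).$$
To compute $M_j$, block $j$ needs earlier summaries only from rounds at most $j-2$. Those of block $j-1$ belong to $M_{j-1}$. Those of older blocks are functions of $B_{\le j-2}$. Thus
$$M_j=\varphi_j(F_j),$$
where the function $\varphi_j$ is determined by $V_j$ and takes at most $2^S$ values. Take $\varphi_1$ to be constant.

**2. Propagate the hidden selector.** Write $\eta_j=\operatorname{dist}(\theta_j\mid V_j)$. The history $Y_j=(B_{\le j-1},Q_j,R_j)$ determines both $\varphi_j$ and $\theta_j$, and $F_j$ is independent of it. Conditional on $Y_j$, we therefore have exactly the one-step experiment with a fixed selector. Since $V_{j+1}$ is a function of $(Y_j,M_j,Q_{j+1},R_{j+1})$,
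$$\eta_{j+1}\le\mathbb E\,d(\varphi_j,\theta_j).$$

For constant $\varphi$, the value $d(\varphi,\theta)$ does not depend on $\theta$. Lemma A.4 then gives $\eta_2\le\varepsilon$. For $j\ge2$, replacing $\theta_j$ by a uniform selector independent of $V_j$ changes the expectation by at most $\eta_j$. Hence $\eta_{j+1}\le\eta_j+\varepsilon$, and
$$\eta_j\le(j-1)\varepsilon.$$

**3. Bound the loss.** For $j\ge L+1$, the string $M_j$ contains every summary of block $j$. All summaries visible to block $j+1$ are then functions of $(Y_j,M_j)$. Its expected total loss is at least
$$H(B_{j+1}\mid Y_j,M_j)=n-\mathbb E\,h(\varphi_j,\theta_j)\ge n-u/2-1-(\varepsilon+\eta_j)D.$$
The last term satisfies $(\varepsilon+\eta_j)D\le jn\varepsilon\le1$. □

*Proof of Theorem 1(2): compare the gains.*

Apply Lemma A.1 to the first $L+1$ blocks and Lemma A.5 to the rest. The leftover bits allow no gain. Since $L+1\le k/32$, the parallel predictor gains at most
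$$11u(L+1)+k(u/2+2)\le ku.$$
FA gains at least $5ku$. Using $kn\ge N/2$ and (A.1),
$$\ell(A)-\ell(\mathrm{FA})\ge\frac{4ku}N\ge\frac{2u}n\ge2^{-23}\frac mS. \qquad\square$$

## B Locality preserves the gap

*Proof of Corollary 2: choose the state size, then interleave scales.*

**1. One scale.** Use the source of Appendix A with $m=\lfloor S^{1-\alpha}\rfloor$. By Lemma A.1, uniform guessing has excess loss at most $11u/n\le m/S$. The window argument of Appendix A.1 gives excess loss at most $m/s$ for every window length $s$. Since
$$\min(m/S,\ m/s)\le s^{-\alpha},$$
the source is $\alpha$-local. Theorem 1(2) and $m\ge S^{1-\alpha}/2$ prove part 1.

**2. All scales.** Let $J$ be the least power of two at least $\log N$. Interleave $J$ independent sequences of length $N/J$, bit by bit. If $S_0\le2^i\le cN/J$, let sequence $i$ be the source from step 1 with cache parameter $2^i$. Otherwise let it be uniform.

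A window of $S$ bits contains the last $\lfloor S/J\rfloor$ bits of the current sequence. Its excess loss is therefore at most $\lfloor S/J\rfloor^{-\alpha}$.

**3. Parallel predictors.** Choose $i$ with $S\le2^i<2S$. The stated range of $S$ gives $L2^i\le cN/J$. After fixing all other sequences, the predictions on sequence $i$ form an $(L,S)$-parallel predictor: a block of length $n$ in that sequence corresponds to a block of length $nJ$ overall. By part 1, its excess loss is $\Omega(S^{-\alpha})$. Expected excess loss is nonnegative at every other position, so the overall excess loss is $\Omega(S^{-\alpha}/J)$.

**4. Recurrent predictors.** Track the sequences with $2^i\le T$ exactly and guess uniformly on the others. Geometric sums give $O(T^{1-\alpha})$ bits of state and excess loss $O(T^{-\alpha})$. Take $T$ to be a sufficiently small constant multiple of $S^{1/(1-\alpha)}$. □

## C Two-way communication does not find a simple recall chain

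This appendix uses new parameters. Set $w=\lceil4\log N\rceil$. Choose a power of two $n$ with $64(L+1)\le N/n<128(L+1)$. Put $k=\lfloor N/n\rfloor$ and $q=\lfloor n/(4w)\rfloor$.

A pair again consists of a cue and an answer of $w$ bits each. Each full block has $q$ *slots*, each holding two consecutive pairs. Let $x_0$ be the zero pair, and let $x_1,\dots,x_k$ be independent uniform pairs. In block $j$, a uniformly chosen slot holds
$$z_j=(x_{j-1},x_j).$$
All other bits are independent and uniform. Thus each question is immediately followed by the fact that will be asked next.

For $I\subseteq[k]$, let $\mathsf P_I$ be the experiment that plants $z_j$ only in blocks $j\in I$. The source is $\mathsf P_{[k]}$.

**Lemma C.1 (Links beyond the round count are hard to detect).**

- A protocol has $L'\le k$ rounds, and the full blocks write at most $\gamma q$ bits in total, where $\gamma\le1$.
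- The sets $I,I'\subseteq[k]$ both contain $\{1,\dots,L'\}$.

Then the laws of the board under $\mathsf P_I$ and $\mathsf P_{I'}$ have total variation distance at most $18\sqrt\gamma$.

*Proof: plant each link only when the protocol could reach it.*

**1. Define a reference experiment.** Let $\nu$ be the uniform law on a block, and let $\nu_z$ plant $z$ in a uniform slot. Given a board, let $E_j$ be the set of inputs consistent with block $j$'s messages in rounds at most $\min(j-1,L')$.

In experiment $\mathsf R$, draw the pairs $x$ and give every block an independent uniform input. Just before round $j\le L'$, block $j$ redraws its input from $\nu_{z_j}$ conditioned on $E_j$. If that event has probability zero, it keeps its input. This experiment does not depend on $I$.

Given $x$, the probability of a board factors over blocks. Comparing the factors shows that, on outcomes $(x,\text{board})$, we have $\mathsf P_I=\Lambda\,\mathsf R$, where
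$$\Lambda=\prod_{j\in I}p_j(z_j),\qquad p_j(z)=\frac{\nu_z(E_j)}{\nu(E_j)}.$$
Their total variation distance is $\mathbb E(1-\Lambda)_+$. All expectations below are under $\mathsf R$.

**2. Bound each factor.** The function $p_j$ is the density, relative to uniform, of a random slot from an input uniform on $E_j$. Convexity and subadditivity of entropy bound its Kullback–Leibler divergence from uniform by $q^{-1}\log(1/\nu(E_j))$.

Before redrawing, block $j$'s input is uniform on the set consistent with the board. Hence $\mathbb E\log(1/\nu(E_j))$ is the sum of the conditional entropies of its messages in those rounds. This is at most their total length.

Put $\delta_j=1-\mathbb E_z\sqrt{p_j(z)}$, with $z$ uniform. The divergence is at least $2\delta_j$, so
$$\sum_j2\,\mathbb E\delta_j\le\gamma.$$

**3. Add the fluctuations.** Let $\omega$ collect the initial inputs and the random seeds used for redrawing. Messages in round $l$ depend only on $\omega$ and $x_{\le l}$. The set $E_j$ is determined by the board through round $j-2$ and by block $j$'s own next message, if there is one. For $j\ge2$, it is therefore determined by $(\omega,x_{\le j-2})$. The value $z_j$ is uniform and independent of these variables. For $j=1$, we have $p_1\equiv1$.

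Set $\xi_j=\sqrt{p_j(z_j)}-1$. Then
$$\mathbb E[\xi_j\mid\omega,x_{\le j-2}]=-\delta_j,\qquad \mathbb E[\xi_j^2\mid\omega,x_{\le j-2}]=2\delta_j.$$
The variables $\xi_j+\delta_j$ form martingale differences along the even indices, and also along the odd indices. Consequently,
$$\mathbb E\sum_{j\in I}\xi_j^2\le\gamma,\qquad \mathbb E\Big|\sum_{j\in I}\xi_j\Big|\le\frac\gamma2+2\sqrt\gamma.$$

**4. Bound the product.** We claim that
$$(1-\Lambda)_+\le2\Big|\sum_{j\in I}\xi_j\Big|+4\sum_{j\in I}\xi_j^2.$$
If some $\xi_j<-1/2$, the right side exceeds one. Otherwise use $1-\Lambda\le-\ln\Lambda$ and $\ln(1+\xi)\ge\xi-\xi^2$.

Taking expectations puts $\mathsf P_I$ within $5\gamma+4\sqrt\gamma\le9\sqrt\gamma$ of $\mathsf R$. The same holds for $\mathsf P_{I'}$. □

*Proof of Theorem 3: turn a prediction gain into a test for one link.*

**1. FA and recurrence succeed.** Except with probability $N^22^{-w}\le N^{-2}$, the independently drawn cues are distinct and nonzero. Use the induction head of Lemma A.2, now matching each cue against all earlier cues. On this event it gains at least $0.9w$ on each of $k-1$ repeats and predicts uniformly elsewhere.

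A recurrent predictor stores one target pair. When the target's cue appears, it predicts each answer bit with probability $15/16$ and then stores the following pair. This takes $O(w)$ bits.

Either predictor loses at most $4N$ bits on the exceptional event. Both therefore gain at least $0.8kw$ for large $N$.

**2. Bound the gain on any block.** For a two-way $(L,S)$-parallel predictor, write
$$\Gamma_j=n+\log A(B_j\mid B_{<j}).$$
If $B_j$ is uniform and independent of the past, then $\mathbb E\,2^{\Gamma_j}=1$. Under the source, its conditional density relative to uniform is at most $2^{2w}$. Hence $\mathbb E\,2^{\Gamma_j}\le2^{2w}$. Jensen's and Markov's inequalities give
$$\mathbb E\Gamma_j\le2w,\qquad \mathbb E(\Gamma_j-2w)_+\le2.$$

**3. Test a late link.** Fix $j\ge L+2$. Add one round in which block $j$ writes whether $\Gamma_j>10$. Apply Lemma C.1 with $L'=L+1$, $I=[k]$, $I'=[k]\setminus\{j\}$, and
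$$\gamma=\frac{kS+1}q=O\!\left(\frac{L^2S\log N}N\right)=O(c').$$
Under $\mathsf P_{I'}$, the test succeeds with probability at most $2^{-10}$. Under the source, it therefore succeeds with probability at most $2^{-10}+18\sqrt\gamma$. For small $c'$ and large $N$,
$$\mathbb E\Gamma_j\le10+2w\big(2^{-10}+18\sqrt\gamma\big)+2\le w/20.$$

**4. Sum over blocks.** The leftover bits allow no gain. The total gain is at most
$$2w(L+1)+kw/20\le kw/10,$$
which is one eighth of $0.8kw$. □
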